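# Parallel speed-up of standard Bak-Sneppen dynamics and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard Bak-Sneppen dynamics turns given initial values and renewal numbers into a history. Machta and Li showed that it is P-complete in dimensions $d>1$ and argued heuristically for a power law speed-up on random inputs. Three results are proved here, each for every $d\ge1$. First, $t\ge N$ steps on $N$ sites with independent uniform inputs can be computed exactly, with high probability in parallel time $O(\sqrt N\log^3t)$ on polynomially many processors. Second, the dynamics evaluates any circuit of $m$ gates in $O(m)$ steps with a fixed periodic renewal sequence, so it is P-complete in one dimension as well. Third, with high probability a random input with $t=N$ can be made to evaluate any circuit of $N^{1-\epsilon}$ gates by moving each of its numbers at most $N^{-1+\epsilon}$. Thus, for $t=N$, a power law speed-up survives adversarial perturbations of size $N^{-\mu}$ when $\mu>1$. It does not survive when $\mu<1$, unless all Boolean circuits admit a power law reduction in depth.

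## I. Introduction

In the Bak-Sneppen model [1], the smallest number on a lattice and its neighbors are repeatedly replaced by new random numbers. Machta and Li [2] asked how much of this process can be done in parallel. They distinguished sampling a statistically correct history from running *standard dynamics*, in which the initial values and the time-ordered list of renewal numbers are given. This paper concerns standard dynamics.

Machta and Li obtained two results about it. They proved P-completeness for $d>1$ and left open the case $d=1$, where their monotone gadgets cannot cross wires. They also gave a parallel algorithm whose time on random inputs they estimated, from scaling laws, as $t^{1/(\gamma-1)}$, or about $t^{0.59}$ for $d=1$. We ask how much this speed-up can be improved, and how nearly random an input must be for any such speed-up to exist.

On random inputs with $t\ge N$ we obtain parallel time $O(\sqrt N\log^3t)$, with no scaling assumption. In the worst case, on the other hand, the dynamics simulates arbitrary circuits with constant overhead, even for $d=1$. The construction needs no wires in space. All sites draw on one list of renewal numbers, so the position in that list carries information across the lattice.

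Our main result is that hard inputs lie extremely close to typical ones. When $t=N$, consecutive numbers in a random input are about $1/N$ apart. Moving each by at most $N^{-1+\epsilon}$ is enough to embed any circuit of $N^{1-\epsilon}$ gates. Under a hypothesis on circuit depth, stated in Sec. II, the exponent $-1$ is sharp: it separates the perturbations that permit a power law speed-up from those that do not.

P-completeness proofs for related models, such as aggregation [3] and sandpiles [4], use specially built inputs. They do not describe typical inputs, whose parallel complexity has been studied separately for random circuits [5]. Letting an adversary modify a random input follows the semi-random models of Blum and Spencer [6]. Our algorithm guesses a stretch of history and then checks it, a strategy used for aggregation in [7]. Its analysis draws on avalanche identities from [8, 9] and their rigorous forms in [10–12]. That literature concerns thresholds, exponents and stationary states. We know of no published improvement on [2] for the complexity of standard dynamics.

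### Summary

Sections II and III give the background on computation and on avalanches. Section IV presents the parallel algorithm. Section V proves P-completeness in one dimension. Section VI embeds circuits in perturbed random inputs and derives the threshold. Section VII lists what remains open.

## II. Computational complexity

Parallel time is time on a concurrent-read, concurrent-write PRAM with polynomially many processors and words of logarithmic length. In one step a processor may compare two input numbers or read a digit of one. Sorting, prefix sums and following a chain of pointers take logarithmic time. A PRAM computation of time $T$ on inputs of size $n$ can be converted into a Boolean circuit of size polynomial in $n$ and $T$ and of depth $T\log^{O(1)}n$ [13].

Our circuits consist of two-input NAND gates, listed in topological order, and have one output. Evaluating such circuits is P-complete [14]. P-completeness gives evidence only against polylogarithmic time. To address power laws one must also control the size of the reduction, as in Condon's strict P-completeness [15]. We express the consequences of our reductions through the following assumption.

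**Hypothesis D.** There is no $\sigma>0$ such that every circuit with $m$ gates has an equivalent circuit of size $m^{O(1)}$ and depth $O(m^{1-\sigma})$.

The best general depth bound known to us is $O(m/\log m)$, even with no restriction on size [16]. Hypothesis D is unproved. Theorems 1–3 do not use it.

## III. Bak-Sneppen model

Fix $d\ge1$, and let $z=2d+1$. The lattice is a periodic cube of side $L\ge3$, with $N=L^d$ sites. An *instance* consists of an initial value $x_u(0)$ at each site $u$ and a list of $t$ *blocks*. A block has $z$ entries, indexed by the origin and its neighbors.

At step $n$ the least number on the lattice *fires*: its site and the neighboring sites are overwritten by block $n$. The resulting values are $x_u(n)$. Ties are broken by position in the input. The sequence of sites that fire depends only on the relative order of the $N+zt$ input numbers. In a *random instance* these numbers are independent and uniform on $[0,1]$.

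In this section and the next we apply the increasing map $x\mapsto-\ln(1-x)$, so that the numbers are exponential with mean one. For the analysis we also continue the list of blocks indefinitely.

### A. Avalanches

The *free run from time $n$* starts with $0$ at the origin and $+\infty$ elsewhere, and uses blocks $n+1,n+2,\dots$. Its *$v$-avalanche* consists of its steps up to the first time that all numbers exceed $v$. Write $S(n,v)$ for the duration of this avalanche. With random blocks the duration is almost surely finite, because $N$ consecutive blocks with all entries above $v$ end the avalanche.

We will repeatedly use the following *locality* property. Suppose that in some run the number $v$ fires at site $u$ in step $n+1$. All other numbers then on the lattice exceed $v$. Hence the next $S(n,v)$ steps copy the $v$-avalanche of the free run from $n$, translated by $u$. After these steps all numbers exceed $v$.

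Fix a run, either the true one or a free one, and a time $n_0$ in it. Let the *gap* $G(n)$ be the largest number fired in steps $n_0+1,\dots,n$, with $G(n_0)=0$. Call $n\ge n_0$ *clear* if no number on the lattice at time $n$ is below $G(n)$. Consecutive clear times are separated by exactly one avalanche.

Let $\mathcal F_n$ record the sites that have fired by time $n$, the values of all numbers overwritten by then, and which times up to $n$ are clear. The next lemma is the principle behind the conditional dynamics of [2] and the forgetful construction of [11].

**Lemma 1.** Given $\mathcal F_n$, with $n$ clear, the random numbers on the lattice are independent of each other and of the unused blocks. The number at $u$ has law $b_u+\mathrm{Exp}(1)$, where $b_u\ge G(n)$ is determined by $\mathcal F_n$. If $n_0$ is the start of the run, then $b_u=G(n)$.

*Proof.* The sequence of sites determines which inputs have fired, which have been overwritten and which survive. Fix this sequence and the overwritten values. They determine which earlier times are clear. The only remaining conditions are that each survivor exceed $G(n)$ and every number fired while it was on the lattice. These are separate lower bounds on independent exponentials. ∎

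The same argument applies to a $v$-avalanche with $v$ fixed. Given its sequence of sites, the numbers it leaves behind are independent with law $v+\mathrm{Exp}(1)$.

### B. A sum rule

Let $S_v=S(0,v)$, let $W_v$ be the number of sites renewed by this avalanche, and put

$$R(v)=\mathbb E\big[W_v\,\mathbf 1\{S_v\le t\}\big].$$

The following identity is a finite-duration version of the relations between range and duration in [8–10, 12]. We prove it by a factorization argument of the kind introduced by Spitzer and Schützenberger [17].

**Lemma 2.** On every periodic lattice, $\displaystyle\int_0^\infty R(v)\,dv=\sum_{n=1}^t\frac1n$.

*Proof.* For a nonempty word $w$ of blocks, let $f_w(i)$ be the least number after $i$ steps of its free run, for $1\le i\le|w|$. Let $\lambda(w)=\max_i f_w(i)$. Call $w$ *primitive* if this maximum occurs at $i=|w|$. Let $p_n$ be the probability that a random word of length $n$ is primitive. Equivalently, $p_n$ is the probability that time $n$ is clear in the free run from $n_0=0$.

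Suppose $w=w'w''$, with $w'$ primitive. If $\lambda(w'')<\lambda(w')$, locality gives $f_w(|w'|+i)=f_{w''}(i)$ for all $i$. Otherwise some $f_w(|w'|+i)$ exceeds $\lambda(w')$. Thus the maximum of $f_w$ occurs at $|w'|$ exactly when $\lambda(w'')<\lambda(w')$. By induction, every word has a unique factorization into primitive words with decreasing values of $\lambda$.

Among the $r!$ orderings of $r$ independent primitive words, exactly one is decreasing. Summing the probabilities of all factorizations of a random word of length $n$ therefore gives

$$1=\sum_{r\ge1}\frac1{r!}\sum_{n_1+\dots+n_r=n}p_{n_1}\cdots p_{n_r}.$$

Hence $\exp\big(\sum_n p_n\zeta^n\big)=1/(1-\zeta)$, and $p_n=1/n$.

In the free run, let $f(n)$ be the least number at time $n$, and let $W(n)$ count the finite numbers. Then $S_v=n$ exactly when $G(n)\le v<f(n)$. By Lemma 1, at a clear time $f(n)-G(n)$ is conditionally exponential with mean $1/W(n)$. Consequently

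$$\int_0^\infty\mathbb E\big[W_v\mathbf 1\{S_v=n\}\big]\,dv=\mathbb E\big[W(n)\,(f(n)-G(n))^+\big]=p_n .$$

Summing over $n\le t$ proves the lemma. ∎

## IV. Square root speed-up of standard dynamics

**Theorem 1.** For each $d\ge1$ there is a deterministic parallel algorithm that computes the history of every instance. For $t\ge N$, a random instance has the following property with probability at least $1-1/t$. For every $k\ge0$, on every instance that differs from it in at most $k$ numbers, the algorithm takes time

$$O\big((\sqrt N+k)\log^3t\big).$$

### A. The algorithm

The algorithm computes the true run and all $t$ free runs together. Their first steps are computed directly. In *phase* $j=0,1,\dots$, every run is extended from $2^j$ to $2^{j+1}$ steps, or until the blocks are exhausted. At most $2^j$ steps of any avalanche are needed in this phase, and these can be read from the free runs already computed.

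For a given run, let $n_0$ be the time it has reached when the phase starts. The phase consists of *rounds*. A round begins at a clear time $n$ and proceeds as follows.

1. Sort the finite numbers on the lattice as $v_1<v_2<\cdots$.
2. Guess that they fire in this order, each followed by its avalanche. The guessed starting times are $n_1=n$ and $n_{i+1}=n_i+S(n_i,v_i)$.
3. Construct the guessed configurations. Find the first $i$ for which the least number at time $n_i$ is not $v_i$, or the list has run out.
4. Keep the history up to $n_i$, and append the avalanche of the actual least number.

All of this is cut off at the last step of the phase. By locality, the retained history is correct.

The times in step 2 are found by following the pointers $(i,n)\mapsto(i+1,n+S(n,v_i))$. A configuration in step 3 is found by locating the last renewal of each site. A round therefore takes time $O(\log t)$.

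### B. The number of rounds

A guess fails when an avalanche overwrites a number that is about to fire, or creates a new one. Lemma 2 controls both effects. Put

$$\psi(v)=v+\int_0^vR(v')\,dv',\qquad g^*=\ln(2zt),$$

so that $\psi(g^*)=O(\log t)$.

**Lemma 3.** Suppose a round starts at time $n$ with gap $g$. Given $\mathcal F_n$, with probability at least $1/2$ it finishes the phase or increases $\psi(G)$ by at least $N^{-1/2}$. If $g\ge g^*$, it finishes the phase with probability at least $1/2$.

*Proof.* Choose $s$ with $\psi(g+s)-\psi(g)=N^{-1/2}$. Call a number *low* if it is at most $g+s$. Consider the guessed avalanches without the cutoff. Each starts at a stopping time of the sequence of blocks. So, given the present configuration, the avalanche attached to a number $v$ has the law of a $v$-avalanche.

Call the avalanche of a low number *harmful* if it lasts at most $t$ steps and either covers the site of another low number in the list or leaves a low number behind.

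By Lemma 1, the listed numbers are independent, are at least $g$, and have densities at most one. Condition on the number at a particular site being a low value $v$. Each other site is low with probability at most $s$, so the first kind of harm has probability at most $sR(v)$. The remark after Lemma 1 gives the same bound for the second kind. The expected number of harmful avalanches is therefore at most

$$2Ns\int_g^{g+s}R(v)\,dv\le 2N\left(\frac{\psi(g+s)-\psi(g)}2\right)^2=\frac12 .$$

Suppose none is harmful. Then the guesses are correct until an avalanche lasts more than $t$ steps or all low numbers have fired. In the first case the phase finishes. In the second case no low number remains. Unless the phase has finished, the round contains at least one further avalanche, and the gap rises above $g+s$.

Finally, suppose $g\ge g^*$. With probability at least $1-zte^{-g}\ge1/2$, all entries of the next $t$ blocks are below $g$. The first avalanche then finishes the phase. ∎

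*Proof of Theorem 1.* The ends of rounds are stopping times for $(\mathcal F_n)$. To see this, suppose the first $i-1$ guesses were correct, where $i\ge2$. The next number to fire is $v_i$ exactly when it was in the list and no listed number already overwritten lies between it and $v_{i-1}$. This is known once it has fired.

Call a round successful if it finishes the phase, or if it starts with gap below $g^*$ and increases $\psi(G)$ by at least $N^{-1/2}$. A phase is finished by its $B$th success, where

$$B=\lceil\sqrt N\,\psi(g^*)\rceil+1=O(\sqrt N\log t).$$

By Lemma 3 and Hoeffding's inequality, it needs more than $r\ge4B$ rounds with probability at most $e^{-r/8}$. There are at most $t^3$ choices of run and phase. So, except with probability $t^3e^{-r/8}$, all of them need at most $r$ rounds.

The algorithm depends only on the ranking of the $\nu=N+zt$ inputs, which is a uniform permutation. Changing one number removes an item from the sorted list and reinserts it. Changing at most $k$ numbers therefore applies one of at most $\nu^{2k}$ fixed permutations of the ranks. Each of these preserves the uniform distribution. The probability that some such change makes some phase take more than $r$ rounds is at most $\nu^{2k}t^3e^{-r/8}$.

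Take $r=4B+\lceil C(k+1)\ln t\rceil$, with $C$ a sufficiently large constant. The sum of these probabilities over $k\ge0$ is at most $1/t$. There are $O(\log t)$ phases and each round takes time $O(\log t)$, which gives the stated bound. ∎

## V. P-completeness in one dimension

We return to numbers in $[0,1]$. The STANDARD BAK SNEPPEN problem of [2] asks, for a given instance, site $u$ and bound $\theta$, whether $x_u(t)<\theta$.

**Theorem 2.** For every $d\ge1$, evaluating a circuit of $m$ gates reduces in logarithmic space to STANDARD BAK SNEPPEN with $N=O(m)$, $t=40m+12$ and a fixed sequence of blocks of period four. In particular, the problem is P-complete for $d=1$.

### A. Counter programs

A *counter program* has a counter $c$, initially zero, and one-bit cells. Each cell is written once and later read once. There are two instructions.

- WRITE$(j,\alpha)$, with $\alpha\in\{0,1,2\}$, puts $0$ in cell $j$ if $c=\alpha$, and puts $1$ there otherwise.
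- READ$(j,\beta)$, with $\beta\in\{0,1\}$, adds the content of cell $j$ to $c$ and subtracts $\beta$.

Give a circuit one wire for each input of each gate, and one output wire. Represent a wire $w$ by three cells $w_1,w_2,w_3$. Exactly one of them will contain $0$, and $w_1$ will contain the truth value.

The program begins with the wires that leave input bits. For such a wire carrying the bit $\xi_i$, it executes

$$\mathrm{WRITE}(w_1,\xi_i),\quad \mathrm{WRITE}(w_2,1-\xi_i),\quad \mathrm{WRITE}(w_3,1).$$

It then treats the gates in order. For a gate with incoming wires $a$ and $b$, it executes:

1. READ$(a_1,0)$ and READ$(b_1,0)$;
2. for each outgoing wire $w$, WRITE$(w_1,2)$, WRITE$(w_2,1)$ and WRITE$(w_3,0)$;
3. READ$(a_2,1)$, READ$(a_3,1)$, READ$(b_2,1)$ and READ$(b_3,1)$.

It ends by reading the three cells of the output wire in the same way.

A partly read wire contributes $0$ or $1$ to the counter, and a fully read wire contributes $0$. Hence $c\in\{0,1,2\}$ always, and $c=0$ between gates. In step 2 the counter is the sum of the two truth values, so $w_1$ receives their NAND. The program has $M=6(2m+1)$ instructions.

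### B. Running a counter program

*Proof of Theorem 2.* Let $e$ be the first unit vector. All entries of all blocks are $1$, except that entry $e$ of blocks $3,7,11,\dots$ is $0$. All initial values are $1$, except for some *triggers* with distinct values in $(0,1/2)$.

Triggers fire in increasing order unless they are overwritten first. Of every three that fire, the first two each use one block of ones. The third, at a site $u$, puts a zero at $u+e$. That zero fires next and overwrites $u+2e$ with a one.

A cell is a pair of triggers, a *writer* at $u$ and a *reader* at $u+2e$. The cell contains $1$ if the reader survives the firing of the writer. In one dimension, with writer $p$ and reader $q$, the two outcomes are

$$(1,p,1,q)\to(1,1,1,q),\qquad (1,p,1,q)\to(1,1,0,q)\to(1,1,1,1).$$

We also use single dummy triggers. Distinct cells and dummies are placed at least three sites apart, so they cannot overwrite each other. This requires $O(m)$ sites.

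List the triggers instruction by instruction, and give them increasing values.

- For WRITE$(j,\alpha)$, list $2-\alpha$ dummies, the writer of $j$, and $\alpha$ more dummies.
- For READ$(j,\beta)$, list the reader of $j$ and $2\beta$ dummies.

We claim that between instructions the number of triggers fired is congruent to $c$ modulo three. A WRITE fires three triggers. Its writer has position $c+3-\alpha$ modulo three, so it destroys the reader exactly when $c=\alpha$. A READ increases the count by the content of the cell plus $2\beta$, and $2\beta\equiv-\beta$. This proves the claim and shows that the program is executed correctly.

Before the last three READ instructions, the WRITE instructions have fired $9(2m+1)$ triggers and the READ instructions have fired $12m$. These $30m+9$ triggers use $40m+12$ steps. At that time the reader site of the first output cell holds a number below $1/2$ exactly when the circuit outputs $1$.

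The construction needs only counting, so it can be done in logarithmic space. Direct simulation shows that the problem is in P. ∎

Thus a worst-case parallel time of $O((N+t)^{1-\sigma})$, for any $\sigma>0$ and in any dimension, would refute Hypothesis D.

## VI. Circuits in perturbed random instances

**Theorem 3.** Fix $d\ge1$ and $0<\epsilon<1$. With probability tending to one as $N\to\infty$, a random instance with $t=N$ has the following property. For every circuit $C$ with at most $N^{1-\epsilon}$ gates, there are a site $u$, a time $n\le N$, a bound $\theta$ and instances $I(\xi)$, one for each input $\xi$ of $C$, such that:

(a) every number of $I(\xi)$ is within $N^{-1+\epsilon}$ of the corresponding number of the random instance;

(b) every number of $I(\xi)$ depends on at most one bit of $\xi$;

(c) in the history of $I(\xi)$, we have $x_u(n)<\theta$ if and only if $C(\xi)=1$.

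There are two obstacles to running a counter program inside a random instance. First, the counter shifts the list of blocks, and the rest of the history must be made insensitive to this shift. We arrange that irregular avalanches occur only at isolated sites.

Second, a writer and its reader must be close in space and must fire at prescribed stages, but a small perturbation hardly changes when a number fires. It can, however, change which block the number receives. We use this freedom to replace the number by a later one at the same site. A bounded number of such replacements brings it to any desired stage.

### A. Properties of a random instance

Set

$$\eta=\epsilon/10,\quad K=\lceil2/\eta\rceil,\quad \ell=2K+1,\quad \theta=N^{-\eta},\quad J=\lceil N^{1-5\eta}\rceil .$$

Constants may depend on $d$ and $\epsilon$, and $N$ is taken sufficiently large. Divide $[0,\theta)$ into $\ell$ equal *layers*, and each layer into $J$ equal *epochs*. An epoch has width $h=\theta/(\ell J)$. Put $H=Nh$, which is of order $N^{4\eta}$.

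A number is *small* if it is below $\theta$. A small initial value is a *spare* if no other lies within lattice distance $2K+4$. Small initial values at $u$ and $u+2e$ form a *pair* if no third one lies within distance $2K+4$ of either.

A block is *plain* if it has no small entry. Consider a block whose index is a multiple of $2K+11$, which has exactly one small entry, and which has $K+5$ plain blocks on each side.

- It is a *hop* if the small entry is the central one.
- It is a *pulse* if the small entry is entry $e$ and lies in the first layer.

These events are independent for different multiples. We color the multiples cyclically with $2\lceil\log_2N\rceil$ colors.

For $1\le i<\ell$, let $Y_i$ be the interval of blocks that starts at $\lceil(i-\tfrac34)JH\rceil$ and consists of $\lfloor J/2\rfloor$ consecutive *pages* of $\lfloor H\rfloor$ blocks each.

**Lemma 4.** With probability tending to one, all of the following hold.

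1. The first three blocks are plain, and any $\lceil\ln N\rceil$ consecutive blocks contain at most $K$ small entries.
2. Uniformly over epochs, each epoch contains $(1+o(1))H$ spares. It contains $O(\theta H)$ other numbers from the initial values and the first $3\theta N$ blocks.
3. Any $\lfloor H/4\rfloor$ consecutive blocks contain a pulse.
4. Let $U$ and $V$ be sets of at least $J/40$ first-layer epochs each. Then at least $N^{1-3\eta}$ pairs have their first value in $U$ and their second in $V$.
5. For every $i<\ell$, every color and every set $X$ of epochs in layer $i+1$, at least $\min(N^{2\eta}|X|,J/10)$ pages of $Y_i$ contain a hop of that color whose small entry lies in $X$.

*Proof.* Property 1 fails with probability at most $3z\theta+N(z\theta\lceil\ln N\rceil)^{K+1}=o(1)$.

For property 2, the number of initial values in an epoch is binomial with mean $H$. The number of relevant block entries is binomial with mean $O(\theta H)$. The initial values in the epoch that are not spares also have expected number $O(\theta H)$, and their indicators split into a bounded number of independent families. Since $\theta H$ is of order $N^{3\eta}$, Chernoff bounds allow a union bound over the epochs.

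For property 3, each candidate block is a pulse with probability of order $\theta$. A given interval therefore fails with probability $\exp(-\Omega(N^{3\eta}))$.

For property 4, choose $\Omega(N)$ well-separated locations. Independently, each is a suitable pair with probability $\Omega(\theta^2)$. The failure probability is $\exp(-\Omega(N^{1-2\eta}))$, and there are at most $4^J$ choices of $U$ and $V$.

For property 5, by monotonicity we may assume $1\le|X|\le\lceil J/N^{2\eta}\rceil$. A page has $\Omega(H/\log N)$ candidates of the given color. Each is a hop into $X$ with probability at least $h|X|/2$. Since $JHh$ is of order $N^{3\eta}$, the pages independently contain such a hop with probability at least $1-\exp(-N^{5\eta/2}|X|/J)$. The expected number of these pages is at least

$$\tfrac15\min\big(N^{5\eta/2}|X|,\,J\big).$$

This is at least twice the required number, and it is $\Omega(N^{2\eta}|X|)$. The failure probability is thus $\exp(-\Omega(N^{2\eta}|X|))$. A union bound over layers, colors and the at most $J^{|X|}$ sets of each size finishes the proof. ∎

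Fix an instance with these properties. The rest of the construction is deterministic.

### B. Scheduling an epoch

We perturb the instance one epoch at a time, keeping small numbers small. The epoch $[g-h,g)$ *begins* at the first time when all numbers on the lattice are at least $g-h$. The numbers then on the lattice that lie in this epoch are *due*.

Move the due numbers to distinct values just below $g$, above every other input number in the epoch. Their order is ours to choose, and the earlier history is unaffected. Cut the unused blocks into consecutive $g$-avalanches $A_1,A_2,\dots$. By locality, the $p$th due number to fire runs $A_p$. We say that it occupies *slot* $p$.

Every step of an avalanche after the first fires a different small entry from the avalanche's own blocks. By property 1, an avalanche therefore has at most $K+1$ steps. Similarly, if the first $n$ steps all fire small numbers, then $n\le2\theta N+K\lceil n/\ln N\rceil$. The whole construction thus takes place within the first $3\theta N$ blocks.

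Call an avalanche *trivial* if it consists of one plain block. Call slot $p$ *quiet* if $A_p$, $A_{p+1}$ and $A_{p+2}$ are trivial. By property 1, at most $K$ of any $3K+3$ consecutive avalanches are nontrivial. So any $3K+1$ consecutive slots include a quiet one.

Some pairs will be selected to serve as cells. The small numbers at their two sites are called *tokens*. Small numbers that are neither spares nor tokens are *ordinary*. In the layers before the last, we order the due numbers by three rules.

**Ordinary numbers.** These keep their original relative order, and those that fire are placed in quiet slots. Each uses a single plain block, so their relative order determines which of them are overwritten before their turn.

**Tokens.** Each token is placed in the slot of a hop whose small entry lies in the next layer. Because of the plain blocks before it, such a hop is a complete avalanche of one step. It replaces the token by a new token at the same site and does not touch the other site of the pair.

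**Spares.** These fill the remaining slots. Let $F$ count the due numbers, omitting the ordinary ones that will be overwritten. We use slots $1,\dots,P$, where $P\le F$ is the largest integer for which slot $P+1$ is quiet. The $F-P\le3K$ surplus spares are moved into the next epoch. They are chosen among spares that have not been moved before.

Under these rules every nontrivial avalanche is started by a spare or a token. Call the small numbers left by one spare's avalanche a *family*. That avalanche and the later firings of its family stay within distance $K+2$ of the spare. Consequently, different families never interfere with each other or with other small initial values. No spare or token is overwritten before it fires.

By property 2, $P=(1+o(1))H$. There are $\Omega(H)$ quiet slots and only $O(\theta H)$ ordinary numbers, so the first rule can be met. By property 1, the avalanches of an epoch contain only $O(H/\ln N)$ steps beyond their first steps. Thus each epoch uses $(1+o(1))H$ blocks. Each number moves by less than $2h$.

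Call the schedule obtained with no selected pairs the *reference schedule*.

**Lemma 5.** Suppose that, in the layers before the last, each token is assigned its own hop into the next layer, chosen among the blocks that the reference schedule uses in the token's epoch. Then the rules can be followed, and each epoch of these layers uses exactly the same blocks as in the reference schedule.

*Proof.* We compare the two schedules by induction over epochs, identifying a number by its position in the input. The induction hypothesis is that the epoch begins at the same block, with the same small numbers present, and that the families agree up to translation. The one exception is that a token left by a hop corresponds to a one-element family in the reference schedule.

Every due token also fires in the reference schedule. It is either alone in its family there or a member of an initial pair, and the two members of a pair cannot overwrite each other using plain blocks. The other ordinary numbers have the same relative order and the same neighbors in both schedules, so the same ones fire.

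Hence $F$, the avalanches $A_p$ and the number $P$ agree, and we may postpone the same spares. In particular, the assigned hops lie in slots $1,\dots,P$. An assigned hop leaves the same single number in both schedules. Every other nontrivial avalanche is started by a spare and leaves the same family. This restores the hypothesis. ∎

### C. Routing the tokens

Take the counter program of $C$. It has $M=O(N^{1-10\eta})$ instructions. In the last layer choose $M$ consecutive *windows* of $\lfloor J/M\rfloor$ epochs each, one for each instruction in order.

The reference schedule uses all of $Y_i$ during layer $i$, and each of its epochs meets at most three pages. Form a directed graph whose vertices are the epochs. Each hop in $Y_i$ whose small entry lies in layer $i+1$ gives an edge. The edge leads from the epoch that uses the hop to the epoch that contains its small entry. By Lemma 5, tokens can be sent simultaneously along any edge-disjoint paths from the first layer to the last.

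**Lemma 6.** The cells can be assigned distinct pairs and edge-disjoint paths such that, for each cell, the first token of its pair reaches its WRITE window and the second reaches its READ window.

The halving and splitting arguments in the proof follow a method used to connect vertices in expanders; see Montgomery [18].

*Proof.* We work in stages. Each stage uses two new colors, one for writers and one for readers. Suppose $r\ge1$ cells remain at the start of a stage. Route cells one at a time until no more can be routed. We show that at most $r/2$ are left, so that $\lceil\log_2N\rceil$ stages suffice.

Fix one of the two colors. At most $r$ of its edges have been used between any two layers. For a set $X$ of epochs in layer $i+1$, let $\Gamma(X)$ be the set of epochs in layer $i$ with an unused edge of this color into $X$. Put $D=\lfloor N^\eta\rfloor$. If $|X|\ge r$, property 5 gives

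$$|\Gamma(X)|\ge\frac{\min(N^{2\eta}|X|,J/10)-r}{3}\ge\min\big(D|X|,\,J/40\big).\tag{1}$$

Call a window *good* if at least $J/40$ first-layer epochs can reach it along unused edges of this color. We claim that every collection of at least $r/4$ windows contains a good one.

The union of the collection has at least $r$ epochs. Since $D^K\ge N$, applying (1) $K$ times shows that at least $J/40$ epochs of layer $K+1$ can reach it. Split the collection into at most $D$ parts, as evenly as possible. Some part can be reached from at least $J/(40D)\ge r$ epochs of that layer. By (1), this part can be reached from at least $J/40$ epochs of layer $K$. Repeat the splitting with this part. After $K$ splittings we are in the first layer and a single window remains. This proves the claim.

Thus fewer than $r/4$ WRITE windows are not good in the writers' color, and fewer than $r/4$ READ windows are not good in the readers' color. If more than $r/2$ cells were left, one of them would have both windows good. Since $M<N^{1-3\eta}$, property 4 would supply an unused pair whose two values can reach those windows. The two paths have different colors and so share no edge. That cell could then be routed, a contradiction. ∎

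When the last layer begins, each window therefore contains exactly one token. It is the writer or reader required by the corresponding instruction. Nothing done so far depends on $\xi$.

### D. Executing the program

*Proof of Theorem 3.* In the last layer we maintain the following conditions at the beginning of each epoch.

- The number of steps taken is $n+c$, where $n$ does not depend on $\xi$, and $c\in\{0,1,2\}$ is the current counter of the program on input $\xi$.
- Blocks $n+1$, $n+2$ and $n+3$ are plain.
- The spares and ordinary numbers on the lattice do not depend on $\xi$, apart from translations of whole families.
- An unwritten cell has both its tokens. A written but unread cell has its reader exactly when it contains $1$.

These conditions hold when the layer begins, with $c=0$.

First consider an epoch with no token. Cut the blocks after $n$ into avalanches $A_1,A_2,\dots$. Place the spares and ordinary numbers by the rules of Sec. VI B, as though $c=0$. This assignment does not depend on $\xi$.

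Since $A_1$ and $A_2$ are trivial, the number planned for slot $p$ actually runs $A_{p+c}$. Ordinary numbers are planned for quiet slots, so they receive trivial avalanches for every $c$. The avalanches $A_{P+1}$ and $A_{P+2}$ are also trivial. Hence the same nontrivial avalanches occur for every $c$, all started by spares, and they leave the same families. The epoch ends $c$ steps after its planned end, and the three blocks after the planned end are plain. The conditions are preserved.

For an epoch containing the token of READ$(j,\beta)$, put that token before all other due numbers. If it is present, it uses block $n+c+1$, which is plain. The number of steps taken is now $(n+\beta)+c'$, where $c'$ is the new counter. The two blocks after $n+\beta$ are plain. Treat the rest of the epoch as above, with $n+\beta$ in place of $n$.

For an epoch containing the token of WRITE$(j,\alpha)$, property 3 gives a pulse in the middle half of the epoch's blocks. This pulse begins an avalanche $A_q$. Its small entry lies in the first layer and so fires at once, using a plain block. If $A_q$ starts at $u$, it therefore overwrites $u+2e$ and leaves no small number. The avalanches $A_{q\pm1}$ and $A_{q\pm2}$ are trivial.

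Slots $q-2$, $q-1$ and $q$ are not quiet. Put the writer in slot $q-\alpha$ and two fixed spares in the other two. Fill the remaining slots as before. The writer runs $A_{q-\alpha+c}$. If $c=\alpha$ it destroys its reader, and otherwise it runs a trivial avalanche. The spares and ordinary numbers behave as in an epoch with no token, so the conditions are again preserved.

The input $\xi$ enters the assigned values only through the parameters $\alpha$ of the initial WRITE instructions. Each such parameter depends on at most one bit and affects only the three numbers in slots $q-2$, $q-1$ and $q$ of its own epoch. This proves (b). Every number moves by less than $2h\le N^{-1+\epsilon}$, which proves (a).

Stop after the epoch that writes the first cell of the output wire. Let $n$ be the planned end of that epoch, and let $u$ be the reader site of the cell. For every $\xi$, at time $n$ the WRITE is complete and no later epoch has fired a number. Thus $x_u(n)<\theta$ exactly when $C(\xi)=1$, which proves (c). ∎

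### E. The threshold for power law speed-up

Take $t=N$. Say that an algorithm *tolerates perturbations of size $\delta$ in time $T$* if the following holds for all sufficiently large lattices. With probability at least $1/2$ over a random instance, the algorithm computes within time $T$ the history of every instance obtained by moving each number at most $\delta$.

**Corollary 4.** Fix $d\ge1$ and $\mu>0$.

(i) If $\mu>1$, perturbations of size $N^{-\mu}$ can be tolerated in time $O(N^{\max(1/2,\,2-\mu)}\log^4N)$.

(ii) If $\mu<1$ and Hypothesis D holds, they cannot be tolerated in time $O(N^{1-\sigma})$ for any $\sigma>0$.

*Proof.* (i) Let $k$ count the input numbers that lie within $2N^{-\mu}$ of another input number. Then $\mathbb Ek=O(N^{2-\mu})$, so $k\le N^{2-\mu}\ln N$ with probability tending to one. In a perturbed instance, all the remaining numbers can be restored to their original values without changing the ranking. Theorem 1 now applies.

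(ii) Suppose such an algorithm exists. We may assume $\sigma<1$. Choose $0<\epsilon<\min(1-\mu,\sigma)$. Given a circuit with $m$ gates, where $m$ is large, take the smallest lattice with $N^{1-\epsilon}\ge m$. Some instance satisfies both the algorithm's guarantee and the conclusion of Theorem 3. Fix it.

Convert the algorithm into a Boolean circuit and supply $I(\xi)$ as its input. By (b), every digit or comparison that it can request depends on at most two bits of $\xi$. By (a) and (c), the result computes $C(\xi)$. It has polynomial size and depth

$$m^{(1-\sigma)/(1-\epsilon)}\log^{O(1)}m .$$

The exponent is less than one, contrary to Hypothesis D. ∎

The same proof shows that tolerating these perturbations in polylogarithmic time, for any $\mu<1$, would put P inside nonuniform NC. The reduction is nonuniform because we do not claim that the perturbation can be found quickly in parallel.

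## VII. Conclusions

Standard Bak-Sneppen dynamics on a random input can be computed in parallel time $\sqrt N$, up to logarithmic factors in the length of the history. In the worst case it simulates general circuits with constant overhead, even on a ring. For $t=N$, inputs that evaluate circuits of nearly linear size lie within $N^{-1+\epsilon}$ of almost every input. Under Hypothesis D, the power law speed-up proposed by Machta and Li therefore depends on the input being random down to the scale of the spacing between its numbers.

Several questions remain. We have not proved that $\sqrt N$ is optimal for unperturbed random inputs. Corollary 4 leaves open the case $\mu=1$, and it does not determine the best exponent for $\mu>1$. Finally, the computation in Theorem 3 takes place early in the approach to criticality, while avalanches have bounded size. It would be interesting to know how small a perturbation suffices to program a history in the critical state.
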